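# WHY DO STEERED SCORES FOLLOW THEIR MEAN FIELD? A ONE-SUPERMARTINGALE PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent model of activation steering describes long generations by a scalar stochastic recursion. Its main theorem states that the recursion tracks a differential equation over finite horizons, and that the solution of this equation saturates. The existing proof follows the standard route: it extracts a martingale, applies the maximal Azuma–Hoeffding inequality, sums the errors, and closes the estimate with the discrete Grönwall inequality. We prove the full theorem, with the same constant, from a single supermartingale: a normalized hyperbolic cosine of the discounted tracking error. Apart from a one-step Lipschitz estimate, the argument is about as long as the usual proof of the Azuma–Hoeffding inequality alone. Saturation follows by inverting one integral, which also gives the model's exit-time theorem. The proofs use only calculus, conditional expectation, and Markov's inequality.

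## 1 INTRODUCTION

Activation steering changes the behavior of a language model by adding a fixed vector to its residual stream. Every steered token joins the context for later tokens, so the effect of a constant intervention can change during a response. Anonymous (2026), hereafter the *source paper*, models this feedback through running averages of token scores. Its main result, Theorem 1, compares these averages with a deterministic mean-field trajectory and shows that the trajectory converges to an equilibrium.

The comparison must account for sampling noise, time discretization, and the amplification of earlier errors by the drift. The standard proof bounds the accumulated noise and the accumulated discretization error separately. This leaves an implicit inequality, in which the present error is bounded in terms of all past errors, and that inequality must then be solved.

We avoid this decomposition. After the error is discounted at the Lipschitz rate of the drift, its conditional mean can move away from zero by only a second-order amount in one step. Because the hyperbolic cosine depends only on distance from zero, this weak property suffices for an exponential-moment bound on the error itself.

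**Contributions.** Our results are as follows.

(i) We give a self-contained proof of the finite-horizon bound from one supermartingale. It needs no martingale decomposition, quoted concentration inequality, or discrete Grönwall lemma.

(ii) We obtain existence, confinement, monotonicity, convergence, and exit times of the mean-field trajectory from one classical formula.

(iii) We compare the argument with earlier proofs step by step, and show that the theorem contains the maximal Azuma–Hoeffding inequality up to a constant. Every proof must therefore include or cite an argument of that strength.

**Related work.** Comparing a random process with a differential equation through a martingale bound and Grönwall's inequality goes back to Kurtz (1970) and is standard in stochastic approximation (Benaïm, 1999; Borkar, 2008). The simplest complete account we know is Warnke's (2019), which has the same structure as the source paper's proof. Another approach, developed by Bohman (2009) and explained by Bennett & Dudek (2020), traps the process between two envelopes. Chandak (2026) gives an elementary analysis of the distance to a fixed point, under a contraction hypothesis that is absent here. Taimeskhanov & Garreau (2026) prove a finite-time approximation for a different model of steering, based on token frequencies.

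The devices we use have earlier sources. The hyperbolic-cosine supermartingale is from Pinelis (1994), the chord bound from Hoeffding (1963) and Azuma (1967), and the stopping argument from Ville (1939). Solving a scalar equation by inverting an integral is textbook material (Teschl, 2012, Section 1.3).

The closest work is Liu, Jafarpour & Chen (2025). They rescale a tracking error and apply a potential that equals the hyperbolic cosine in dimension one. In discrete time, they compare a noisy recursion with its noise-free version, so reaching the differential equation would take a further argument. Our modification is to let the potential absorb a small bias as well as the noise, which permits direct comparison with the differential equation.

## 2 THEORETICAL FRAMEWORK

We recall the model, state the one inequality that the argument needs, and then give the two theorems with their original numbering. Appendix A contains complete proofs.

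### 2.1 Notation and setup

Fix a prompt $x$ and a steering coefficient $\lambda$. At step $t\ge1$, the steered model samples a token $y_t$ given the context $c_t=(x,y_{1:t-1})$. This context records the whole history, and we write $\mathbb E_t$ for expectation conditional on it.

The source paper tracks a concept score and a degradation score. For either one, let $z_t$ be the score of $c_t$, and let $Y_t$ be the score of $y_t$ in that context. The initial score $z_1$ is deterministic. At fixed $\lambda$, the model's assumptions give the following.

**Assumption 1 (Conditional mean)** *There are a constant $g_z\ge0$ and a non-decreasing, locally Lipschitz function $m_z:\mathbb R\to\mathbb R$ with $\mathbb E_tY_t=m_z(z_t+g_z)$.*

**Assumption 2 (Running average)** *The scores obey $z_{t+1}=(1-a_t)z_t+a_tY_t$ for a deterministic sequence $a_t\in(0,1)$.*

Set $f_z(q):=m_z(q)-q$, and define

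$$F(z):=g_z+f_z(z+g_z)=m_z(z+g_z)-z,\qquad \tau_t:=\sum_{r<t}a_r,\qquad S_t:=\sum_{r<t}a_r^2 .$$

Then $\mathbb E_tz_{t+1}=z_t+a_tF(z_t)$. The *mean-field trajectory* is the solution of

$$\bar z'(\tau)=F(\bar z(\tau)),\qquad \bar z(0)=z_1. \tag{1}$$

We use neither the monotonicity of $m_z$ nor any further property of language models. The results hold for any filtration in place of the contexts.

### 2.2 A one-step inequality

The following estimate handles a bias of size $\eta$ and a fluctuation of size $\sigma$ together.

**Proposition 1 (Bias and noise in one step)** *Let $v\in\mathbb R$ and $\eta,\sigma\ge0$. If a bounded random variable $X$ satisfies $|\mathbb EX|\le|v|+\eta$ and $|X-\mathbb EX|\le\sigma$, then*

$$\mathbb E\cosh X\le e^{\eta+\sigma^2/2}\cosh v .$$

The mean of $X$ need not be close to $v$, or even have the same sign. This is why the proposition applies to the tracking error, which is generally not a martingale.

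### 2.3 Mean-field tracking and saturation

**Theorem 1 (Finite-horizon approximation and saturation; Anonymous, 2026)** *Under Assumptions 1 and 2, let $\mathcal I$ be a compact interval of length $R$ that contains $z_1$ and every $Y_t$. Suppose that, on $\mathcal I+g_z$, the function $f_z$ is $K$-Lipschitz and $m_z$ takes values in $\mathcal I$. Put $C:=R\max\{\sqrt2,K/2\}$.*

*(i) Given $t\ge1$ and $\delta\in(0,1)$, the bound*

$$\max_{r\le t}|z_r-\bar z(\tau_r)|\le Ce^{K\tau_t}\Big(\sqrt{S_t\log(2/\delta)}+S_t\Big)$$

*holds with probability at least $1-\delta$.*

*(ii) Neither $z_t$ nor $\bar z$ leaves $\mathcal I$. Moreover, $\bar z$ is monotone and tends to a zero $z_\infty$ of $F$ as $\tau\to\infty$.*

**Proof sketch.** Discount the error by setting $X_r:=e^{-K\tau_r}(z_r-\bar z(\tau_r))$. The Lipschitz condition and the boundedness of the scores give

$$|\mathbb E_rX_{r+1}|\le|X_r|+\tfrac12KRa_r^2,\qquad |X_{r+1}-\mathbb E_rX_{r+1}|\le Ra_r .$$

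By Proposition 1, $e^{-(\theta KR+\theta^2R^2)S_r/2}\cosh(\theta X_r)$ is a supermartingale for every $\theta>0$. It starts at $1$, so it stays below $1/\delta$ with probability at least $1-\delta$. Taking logarithms and choosing $\theta$ gives (i). For (ii), a non-constant trajectory is the inverse of $z\mapsto\int_{z_1}^z du/F(u)$, and this integral diverges at the first zero of $F$. See Appendix A.2.

The constant $C$ is the one obtained in the source paper's proof.

### 2.4 Thresholds and exit times

The integral used for saturation is the time needed to reach a given score. It therefore also decides whether the trajectory reaches a reference boundary $z_{\max}$.

**Theorem 2 (Exit criterion and exit time; Anonymous, 2026)** *In the setting of Theorem 1, suppose that $b:=z_{\max}-g_z$ lies in $\mathcal I$ and exceeds $z_1$.*

*(i) When $F$ is positive on all of $[z_1,b]$, the trajectory $\bar z$ hits $b$ at the finite time $\int_{z_1}^b du/F(u)$.*

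*(ii) In every other case, $\bar z$ never hits $b$ and $z_\infty\le b$. If $F$ takes a negative value on $[z_1,b]$, then $z_\infty<b$.*

**Proof sketch.** An increasing trajectory has range $[z_1,z_\infty)$, so it suffices to locate $b$ relative to $z_\infty$. See Appendix A.3.

## 3 COMPARISON WITH EARLIER PROOFS

### 3.1 The steps that are removed

Each approach needs a one-step Lipschitz estimate. The table lists what else it needs to reach Theorem 1(i).

| Approach | Probabilistic part | Additional argument |
|---|---|---|
| Source paper; Warnke (2019) | Extract a martingale and apply maximal Azuma–Hoeffding to both signs | Sum the errors and apply discrete Grönwall |
| Bohman (2009); Bennett & Dudek (2020) | Build two stopped processes and apply a concentration inequality to each | Choose an envelope and check its drift and increments |
| Liu et al. (2025) | Use one potential to track the noise-free recursion | Bound the global error of Euler's method |
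| This paper | Use one potential to track the differential equation | None |

The comparison with the first row can be made precise. Warnke's appendix proves the maximal Azuma–Hoeffding inequality using a chord bound, the estimate $\cosh u\le e^{u^2/2}$, stopping, Markov's inequality, and a choice of parameter. We perform these same five steps once, on the tracking error, and they yield the theorem directly. The other stages reduce to three scalar inequalities:

- $1+u\le e^u$ replaces the summed error inequality and the Grönwall lemma.
- $\cosh(u+\eta)\le e^\eta\cosh u$ absorbs the discretization error.
- $e^{|u|}\le2\cosh u$ replaces the separate treatment of the two signs.

For part (ii), the source paper invokes existence and continuation theory for differential equations. It then argues in turn for invariance, monotonicity, and vanishing drift at the limit. Here all these properties are read from one inverse function.

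### 3.2 The step that must remain

**Proposition 2 (The theorem contains Azuma–Hoeffding)** *Theorem 1(i) for general filtrations, with any constant $C=C(K,R)$, implies the following for an absolute constant $C'$. If $M_1=0,M_2,\dots,M_t$ is a martingale with $|M_{r+1}-M_r|\le\sigma_r$ for constants $\sigma_r>0$, then with probability at least $1-\delta$,*

$$\max_{r\le t}|M_r|\le C'\sqrt{\log(2/\delta)\sum_{r<t}\sigma_r^2}.$$

Thus no proof can avoid establishing or citing a maximal sub-Gaussian bound. Proposition 2 is proved in Appendix A.4 and is not used elsewhere.

## 4 CONCLUSIONS

The finite-horizon approximation for steered generation follows from the argument behind the Azuma–Hoeffding inequality, applied to the hyperbolic cosine of the discounted error. Noise, discretization, and error growth are handled in one step, with no loss in the hypotheses, the exponent, or the constant. Saturation and exit times both follow from the travel-time integral of the mean-field equation.

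## APPENDIX

## A TECHNICAL RESULTS

Appendices A.1 and A.2 form the entire proof of Theorem 1. Appendices A.3 and A.4 prove the two remaining statements.

### A.1 Proof of Proposition 1

Let $\mu:=\mathbb EX$. On $[\mu-\sigma,\mu+\sigma]$, the convex function $\cosh$ lies below its chord. The chord is affine, so its expectation at $X$ is its value at the midpoint $\mu$. Hence

$$\mathbb E\cosh X\le\tfrac12\big(\cosh(\mu-\sigma)+\cosh(\mu+\sigma)\big)=\cosh\mu\,\cosh\sigma .$$

The function $\log\cosh$ is even and vanishes at $0$. For $u\ge0$, its derivative satisfies $0\le\tanh u\le\min\{1,u\}$. Integrating these bounds gives $\cosh\mu\le e^\eta\cosh v$ and $\cosh\sigma\le e^{\sigma^2/2}$. □

### A.2 Proof of Theorem 1

Write $\mathcal I=[\alpha,\beta]$. By hypothesis, $F$ is $K$-Lipschitz on $\mathcal I$, and $z+F(z)\in\mathcal I$ whenever $z\in\mathcal I$. In particular, $|F|\le R$ on $\mathcal I$ and $F(\alpha)\ge0\ge F(\beta)$.

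**Part (ii).** Each $z_{t+1}$ lies between $z_t$ and $Y_t$, so $z_t\in\mathcal I$ by induction.

If $F(z_1)=0$, take $\bar z\equiv z_1$. If $F(z_1)>0$, let $q$ be the first zero of $F$ in $(z_1,\beta]$, which exists because $F(\beta)\le0$. On $[z_1,q)$ we have $0<F(u)\le K(q-u)$. Therefore

$$T(z):=\int_{z_1}^z\frac{du}{F(u)}\ \ge\ \frac1K\log\frac{q-z_1}{q-z} \tag{A.1}$$

is an increasing bijection from $[z_1,q)$ onto $[0,\infty)$, with derivative $1/F$. Its inverse $\bar z:=T^{-1}$ solves Eq. 1, stays in $\mathcal I$, and increases to $z_\infty=q$. The case $F(z_1)<0$ is symmetric, using $F(\alpha)\ge0$.

This solution is the only one, for the usual reason. Since $F$ is locally Lipschitz on $\mathbb R$, the difference $D$ of two solutions satisfies $|D'|\le K'|D|$ on any compact time interval, for some $K'$. Then $e^{-2K'\tau}D^2$ is non-increasing and starts at $0$, so $D=0$.

**Part (i).** The error vanishes if $t=1$ or $R=0$, so assume $t\ge2$ and $R>0$. Let $\Delta_r:=z_r-\bar z(\tau_r)$ and $X_r:=e^{-K\tau_r}\Delta_r$. The recursion and Eq. 1 give

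$$\mathbb E_r\Delta_{r+1}=\Delta_r+\int_0^{a_r}\big[F(z_r)-F(\bar z(\tau_r+u))\big]\,du,\qquad \Delta_{r+1}-\mathbb E_r\Delta_{r+1}=a_r(Y_r-\mathbb E_rY_r).$$

Since $|\bar z'|\le R$, the integrand has absolute value at most $K(|\Delta_r|+Ru)$. Thus $|\mathbb E_r\Delta_{r+1}|\le(1+Ka_r)|\Delta_r|+\frac12KRa_r^2$. Multiplying by $e^{-K\tau_{r+1}}\le1$ and using $1+Ka_r\le e^{Ka_r}$, we obtain

$$|\mathbb E_rX_{r+1}|\le|X_r|+\tfrac12KRa_r^2,\qquad |X_{r+1}-\mathbb E_rX_{r+1}|\le Ra_r. \tag{A.2}$$

Fix $\theta>0$, put $\gamma:=(\theta KR+\theta^2R^2)/2$, and define

$$W_r:=e^{-\gamma S_r}\cosh(\theta X_r).$$

Apply Proposition 1 conditionally on $c_r$, with $X=\theta X_{r+1}$ and $v=\theta X_r$. By Eq. A.2, it gives $\mathbb E_r\cosh(\theta X_{r+1})\le e^{\gamma a_r^2}\cosh(\theta X_r)$. Hence $\mathbb E_rW_{r+1}\le W_r$, and $W_1=1$.

Let $N$ be the first $r\le t$ with $W_r\ge1/\delta$, or $N=t$ if there is none. The event $\{N>r\}$ is determined by $c_r$, so

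$$\mathbb EW_N=1+\sum_{r<t}\mathbb E\big[\mathbf 1_{\{N>r\}}(\mathbb E_rW_{r+1}-W_r)\big]\le1 .$$

Markov's inequality gives $\mathbb P(W_N\ge1/\delta)\le\delta$. With probability at least $1-\delta$, we therefore have $W_r<1/\delta$ for all $r\le t$, and so

$$\tfrac12e^{\theta|X_r|}\le\cosh(\theta X_r)\le e^{\gamma S_t}/\delta .$$

Taking logarithms, with the choice $\theta=R^{-1}\sqrt{2\log(2/\delta)/S_t}$, yields

$$|X_r|\le\frac{\log(2/\delta)}{\theta}+\frac{\theta R^2S_t}{2}+\frac{KRS_t}{2}=R\sqrt{2S_t\log(2/\delta)}+\frac{KR}{2}S_t .$$

Since $|\Delta_r|\le e^{K\tau_t}|X_r|$ for $r\le t$, this proves (i). □

### A.3 Proof of Theorem 2

If $F(z_1)\le0$, the trajectory is non-increasing. It never hits $b$, and $z_\infty\le z_1<b$, as required.

Suppose that $F(z_1)>0$, and let $q=z_\infty$ be as in Eq. A.1. The range of $\bar z$ is $[z_1,q)$, and $b<q$ exactly when $F$ is positive on all of $[z_1,b]$. In that case, $\bar z$ hits $b$ at time $T(b)$. Otherwise $q\le b$, and $b$ is never hit. Finally, $F\ge0$ on $[z_1,q]$, so a negative value of $F$ on $[z_1,b]$ forces $q<b$. □

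### A.4 Proof of Proposition 2

Take $\mathcal I=[-1,1]$, $m_z(q)=q$, and $g_z=0$. Then $F=0$, $K=0$, and $R=2$. Choose $\varepsilon>0$ with $2\varepsilon\sum_{r<t}\sigma_r<1$. Set $z_r:=\varepsilon M_r$ for $r\le t$, and for $r<t$ set

$$a_r:=2\varepsilon\sigma_r,\qquad Y_r:=z_r+\frac{M_{r+1}-M_r}{2\sigma_r}.$$

For $r\ge t$, continue with $a_r=1/2$ and $Y_r=z_r$. Since $|z_r|\le1/2$, every $Y_r$ lies in $\mathcal I$. Both assumptions hold, and $\bar z\equiv0$.

Write $V:=\sum_{r<t}\sigma_r^2$, so that $S_t=4\varepsilon^2V$. Dividing the bound of Theorem 1(i) by $\varepsilon$ shows that, with probability at least $1-\delta$,

$$\max_{r\le t}|M_r|\le C(0,2)\Big(2\sqrt{V\log(2/\delta)}+4\varepsilon V\Big).$$

These events decrease as $\varepsilon\downarrow0$, so their intersection also has probability at least $1-\delta$. The claim follows with $C'=2C(0,2)$. □
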